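# Sharp Approximation Rates for Vector- and Hypercomplex-Valued Neural Networks on Degenerate Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valle, Vital, and Vieira proved that neural networks with split activation functions are universal approximators on an $n$-dimensional algebra whose $n$ bilinear forms are all non-degenerate. We determine how far this hypothesis can be relaxed before multilayer networks lose efficiency. The answer depends on an effective rank $\rho$, which in the basic case is the largest rank of the forms. Consider logistic networks of width $M$ and $C^r$ functions of $N$ inputs. The rate $M^{-2r/(nN)}$ is attained if and only if $\rho\ge n/2$. Below this threshold the optimal exponent is $r/((n-\rho)N)$. When the structure constants are algebraic, the error there has the exact order $(M\log M)^{-r/((n-\rho)N)}$. For ReLU networks, simulating real networks with two hidden layers has polynomial cost if $\rho=n$ and exponential cost otherwise. We give commutative, associative algebras for which no choice of basis avoids either loss.

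## 1. Introduction

A multilayer perceptron (MLP) with one hidden layer and a continuous non-polynomial activation function approximates every continuous function on a compact set [2, 3]. Arena et al. obtained a quaternionic version of this property [4]. Buchholz and Sommer treated Clifford algebras and observed that the degenerate ones can fail to have it [5]. Voigtlaender characterized the activation functions that are universal over the complex numbers [6].

Valle, Vital, and Vieira [1] gave a common theorem for vector-valued networks (V-nets) with split activation functions. The product of an $n$-dimensional algebra is described by $n$ bilinear forms, and their theorem asks that each form be non-degenerate. A later tensorial proof makes the same assumption [7]. The experiments in [1] show networks stagnating on degenerate algebras, and show that a change of basis repairs the dual numbers.

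Quantitative results have concentrated on real and complex networks. For $C^r$ functions of $d$ real variables, Mhaskar obtained the error $O(M^{-r/d})$ with one layer of $M$ smooth neurons [8]. Maiorov and Meir showed that this is nearly optimal for the logistic function [9]. Real networks of width $M$ and a suitable fixed depth reach $O(M^{-2r/d})$ [10, 11]. Geuchen and Voigtlaender proved complex analogues of the single-layer results [12], and Geuchen et al. found the exact order for sums of multivariate ridge functions [13]. We know of no earlier approximation rates on degenerate algebras.

This paper shows that the ranks of the bilinear forms govern the cost of approximation. Suppose for simplicity that there are two hidden layers, that the networks are universal, and that no matrix of a form has a zero column. Then one form of rank at least $n/2$ is necessary and sufficient for the rate $M^{-2r/d}$, and we find the sharp rate below that threshold (Theorem 1). One form of full rank is necessary and sufficient for polynomial simulation of real networks (Theorem 2). Both theorems are proved for arbitrary algebras, bases, and depths at which the networks are universal.

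Section 2 introduces the effective rank and two combinatorial lemmas. Section 3 contains the theorems, Section 4 applies them to explicit algebras, and Section 5 discusses what remains open. Appendix A states the published results that we use.

## 2. Degenerate Algebras and Their Effective Rank

Let $\mathbb V$ be a real algebra of dimension $n\ge2$, not necessarily associative. It is *hypercomplex* if it has a two-sided identity. Fix a basis $\mathcal E=\{\boldsymbol e_0,\dots,\boldsymbol e_{n-1}\}$ with coordinate functionals $\pi_0,\dots,\pi_{n-1}$. Put
$$\mathcal B_k(w,x)=\pi_k(wx),\qquad \boldsymbol B_k=\big[\mathcal B_k(\boldsymbol e_i,\boldsymbol e_j)\big]_{i,j}.$$
The entries of these matrices are the *structure constants*. Following [1], the algebra is *non-degenerate* with respect to $\mathcal E$ if every $\boldsymbol B_k$ is invertible.

We identify $\mathbb V^N$ with $\mathbb R^d$, where $d=nN$, and set $K=[-1,1]^d$. The letters $c$ and $C$ denote positive constants that depend only on the fixed data of a statement.

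### 2.1 The Effective Rank

Write $j\to k$ if column $j$ of $\boldsymbol B_k$ is nonzero. Define subspaces of the dual space $\mathbb V^*$ by
$$U_k^1=\{\mathcal B_k(w,\cdot):w\in\mathbb V\},\qquad U_k^{\ell+1}=\sum_{j\to k}U_j^\ell .$$
Thus $U_k^1$ is the row space of $\boldsymbol B_k$. As we shall see, $U_k^\ell$ describes what the $k$th component of a neuron in layer $\ell$ can read from each input.

**Definition 1 (Effective Rank).** A depth $L\ge2$ is *admissible* if $U_k^L=\mathbb V^*$ for every $k$. The *effective rank* at an admissible depth is
$$\rho_L=\min_k\,\max_{j\to k}\,\dim U_j^{L-1}.$$

**Remark 1.** Suppose that no $\boldsymbol B_k$ has a zero column and that $\mathbb Vx=0$ only for $x=0$. The second condition holds in every hypercomplex algebra. Then $L=2$ is admissible and
$$\rho_2=\max_k\operatorname{rank}\boldsymbol B_k.$$
Non-degenerate algebras have $\rho_2=n$. Generic matrices of a prescribed rank give every value from $1$ to $n$.

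Let $W_k^\ell$ be the space of functionals $\boldsymbol x\mapsto\sum_{i=1}^N u_i(x_i)$ on $\mathbb V^N$ with all $u_i\in U_k^\ell$. Its dimension is $N\dim U_k^\ell$. A function *factors through* $W_k^\ell$ if its value at $\boldsymbol x$ is determined by the values of these functionals at $\boldsymbol x$.

### 2.2 Separated Sets with Small Projections

Our lower bound uses many well-separated points whose images under given linear maps are few. A regular grid works for rational matrices. The next lemma covers arbitrary ones.

**Lemma 1.** *Let $P_1,\dots,P_p$ be real $D\times d$ matrices and let $\varepsilon>0$. For every $T\ge2$ there is a finite set $X\subset K$ such that*
$$|X|\ge cT^d,\qquad |P_jX|\le CT^{D(1+\varepsilon)}\quad(j=1,\dots,p),$$
*and distinct points of $X$ are at distance at least $cT^{-1-\varepsilon}$. If all the entries are algebraic, the statement holds with $\varepsilon=0$.*

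*Proof.* List the entries of all the matrices, with repetitions, as $\lambda_1,\dots,\lambda_m$. For $A\subset\mathbb R$ write $\Sigma A=\lambda_1A+\dots+\lambda_mA$. It suffices to find $Y\subset[-1,1]$ with $|Y|\ge cT$, gaps at least $cT^{-1-\varepsilon}$, and $|\Sigma Y|\le CT^{1+\varepsilon}$. Indeed, on $X=Y^d$ each row of each $P_j$ then takes at most $|\Sigma Y|$ values.

*Algebraic entries.* After clearing denominators, the $\lambda_i$ lie in the ring of integers $\mathcal O$ of a number field of degree $g$ contained in $\mathbb R$. Let $\Omega(a)$ consist of the $\xi\in\mathcal O$ with $|\xi|\le aT$ and with $|\sigma(\xi)|\le a$ for every other embedding $\sigma$ into $\mathbb C$.

A nonzero algebraic integer has norm at least $1$ in absolute value. Hence the gaps of $\Omega(a)$ are at least $(2a)^{1-g}$, and $|\Omega(a)|\le C_aT$.

Under the Minkowski embedding, $\Omega(1)$ is the set of lattice points in a symmetric convex body of volume proportional to $T$. By averaging, some translate of half this body contains at least $cT$ lattice points. Subtracting one of them from all of them gives $|\Omega(1)|\ge cT$. Finally, $\Sigma\Omega(1)\subset\Omega(a)$ for a constant $a$, so $Y=T^{-1}\Omega(1)$ works.

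*Arbitrary entries.* Let $G_t$ be the additive group generated by the monomials of degree at most $t$ in the $\lambda_i$. It is free abelian of some rank $\nu_t$ with $1\le\nu_t\le(t+1)^m$. Therefore $\nu_{t+1}<(1+\varepsilon)\nu_t$ for some $t$.

Let $A$ be the set of combinations of a basis of $G_t$ with coefficients in $\{0,\dots,H-1\}$. Then $|A|=H^{\nu_t}$ and $|\Sigma A|\le CH^{\nu_{t+1}}$. Fix $H\ge2$ so large that $|\Sigma A|\le|A|^{1+\varepsilon}$, and let $\delta_0$ be the least gap of $A$.

Let $J$ be the least integer with $|A|^J\ge T$, and choose $\theta\in[0,1]^J$ uniformly at random. Put $\eta=\delta_0/(4|A|^J)$. For distinct $a,a'\in A^J$,
$$\Pr\big[|\theta\cdot(a-a')|<\eta\big]\le 2\eta/\delta_0=\tfrac12|A|^{-J}.$$
So, for some $\theta$, at least half of the $|A|^J$ numbers $\theta\cdot a$ are at distance at least $\eta$ from all the others. They form a set $Y_0\subset[-CJ,CJ]$ with
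$$|\Sigma Y_0|\le|\theta_1\Sigma A+\dots+\theta_J\Sigma A|\le|A|^{J(1+\varepsilon)}\le CT^{1+\varepsilon}.$$
Rescaling $Y_0$ into $[-1,1]$ leaves gaps of at least $c/(T\log T)$. ∎

Sets like $\Omega(a)$ and $A$ appear in the work of Konyagin and Łaba [14]. The random dilations in the last step make a Diophantine assumption unnecessary.

### 2.3 Representation of Binary Arrays by Equality Tests

The logarithmic factor in our upper bound comes from the following fact. For square arrays it goes back to Pudlák and Rödl [15]; see also [16]. We include a proof of the version that we need.

**Lemma 2.** *Fix $D\ge1$. If $m\ge2$, $|A|\le m^D$, and $|B|\le m$, then every $F:A\times B\to\{0,1\}$ is a sum of at most $Cm/\log m$ functions $\mathbf 1[g(a)=h(b)]$, where $g$ and $h$ take integer values in $[-m,m]$.*

*Proof.* For bounded $m$, use one term for each column of $F$. For large $m$, put $s=\lfloor\frac12\log_2m\rfloor$ and $G=\lceil m/s\rceil$. Split $B$ into groups $B_1,\dots,B_G$ of at most $s$ elements. For $1\le i\le2G$ and $1\le p\le G$, choose subsets $S_{ip}\subset B_p$ independently and uniformly.

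Fix $a\in A$. For $p=1,\dots,G$ in turn, assign to $p$ the first unused index $i$ with
$$S_{ip}=\{b\in B_p:F(a,b)=1\}.$$
At least $G$ indices are unused, and they are determined by the earlier groups. Each step therefore fails with probability at most $(1-m^{-1/2})^G\le e^{-\sqrt m/s}$. Since $m^DGe^{-\sqrt m/s}<1$, one choice of subsets succeeds for every $a$.

Let $g_i(a)=p$ if, for this $a$, the index $i$ was assigned to $p$, and let $g_i(a)=0$ if it was unused. Let $h_i(b)=p$ if $b\in S_{ip}$, and let $h_i(b)=-1$ if there is no such $p$. Then $F(a,b)=\sum_{i=1}^{2G}\mathbf 1[g_i(a)=h_i(b)]$. ∎

## 3. Approximation Rates and Size Bounds for V-Nets

Lower bounds for multilayer networks need some restriction on the activation function, since a specially constructed sigmoid makes real networks of bounded width dense [17]. We consider $\mathtt{ReLU}(t)=\max\{t,0\}$ and the following class.

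**Definition 2 (Rational Type).** A bounded nonconstant function $\psi:\mathbb R\to\mathbb R$ with $\lim_{t\to-\infty}\psi(t)=0$ is of *rational type* if $\psi(t)=Q(t)$ or $\psi(t)=Q(e^t)$ for a rational function $Q$.

The logistic function and $1/(1+t^2)$ are examples. Every such $\psi$ is analytic and non-polynomial, and each derivative of positive order is $O(1/(1+|t|))$. Each derivative has only countably many zeros, so we can fix $b_0$ with $\psi^{(i)}(b_0)\ne0$ for all $i\ge0$.

**Definition 3 (V-MLP Network).** Let $\psi_{\mathbb V}(x)=\sum_k\psi(\pi_k(x))\boldsymbol e_k$ be the split activation function. A V-MLP with $L$ hidden layers is given by
$$z_i^{0}=x_i,\qquad z_i^{\ell}=\psi_{\mathbb V}\Big(\sum_jw_{ij}^{\ell}z_j^{\ell-1}+b_i^{\ell}\Big),\qquad \mathcal N(\boldsymbol x)=\sum_i\alpha_iz_i^{L},$$
where $w_{ij}^\ell,b_i^\ell\in\mathbb V$ and $\alpha_i\in\mathbb R$. The class $\mathcal H_{L,M}$ consists of the networks of *width* at most $M$, that is, with at most $M$ neurons in each hidden layer. The *size* of a vector- or real-valued network on $\mathbb V^N$ is the maximum of $2$, $N$, its width, and the absolute values of the coordinates of its parameters.

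Real output weights are the setting of the main theorem of [1]. Vector-valued output weights are discussed in Remark 2. The next lemma translates between V-MLPs and real networks.

**Lemma 3.** *Let $L$ be admissible.*

(a) *The $k$th component of a network in $\mathcal H_{L,M}$ has the form*
$$\sum_{i=1}^M\alpha_i\,\psi\Big(\sum_{j\to k}g_{ij}(\boldsymbol x)\Big),\qquad\text{where } g_{ij}\text{ factors through }W_j^{L-1}.\tag{1}$$

(b) *For each $k$, let $F_k$ be a real network of the form*
$$\sum_{i=1}^M\alpha_i\,\psi\Big(b_i+\sum_{p=1}^Mc_{ip}\,\psi\big(u_p(\boldsymbol x)+b'_p\big)\Big),\qquad u_p\in\bigcup_{j\to k}W_j^{L-1}.\tag{2}$$
*If $\psi$ is of rational type, then $\sum_kF_k\boldsymbol e_k$ is a uniform limit on $K$ of networks in $\mathcal H_{L,n^{L-1}M}$. If $\psi=\mathtt{ReLU}$ and the $F_k$ have size at most $S$, then $\sum_kF_k\boldsymbol e_k$ agrees on $K$ with such a network of size at most $S^C$, with $C$ independent of $N$.*

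*Proof.* (a) We have $\pi_k(wz)=\sum_{j\to k}\mathcal B_k(w,\boldsymbol e_j)\pi_j(z)$. By induction, $\pi_k(z_i^\ell)$ factors through $W_k^\ell$. Applying the same identity in layer $L$ gives (1), with each bias absorbed into one $g_{ij}$.

(b) As in [1], we suppress the unwanted components of a neuron with the bias $b\boldsymbol e_k-\lambda\sum_{i\ne k}\boldsymbol e_i$, letting $\lambda\to\infty$. In the first layer this produces $\psi(u+b)\boldsymbol e_k$ for any $u\in W_k^1$.

Suppose that a layer produces functions $g_p\boldsymbol e_{j_p}$ with $j_p\to k$. Given real numbers $c_p$, choose $w_p$ with $\mathcal B_k(w_p,\boldsymbol e_{j_p})=c_p$. One neuron in the next layer then produces, in the limit,
$$\psi\Big(b+\sum_pc_pg_p\Big)\boldsymbol e_k.\tag{3}$$

We claim that, for $u\in W_k^\ell$, the function $\psi(u+b)\boldsymbol e_k$ can be produced in layer $\ell$ using at most $n^{\ell-1}$ neurons per layer. For the induction step, write $u=\sum_{j\to k}u_j$ with $u_j\in W_j^{\ell-1}$. Then combine (3) with the uniform limit
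$$u_j=\lim_{h\to0}\frac{\psi(b_0+hu_j)-\psi(b_0)}{h\psi'(b_0)}.$$
The claim for $\ell=L-1$ supplies the inner neurons of (2), and (3) supplies the outer ones. Doing this for every $k$ takes at most $n^{L-1}M$ neurons per layer.

For $\mathtt{ReLU}$, use $u_j=\mathtt{ReLU}(u_j+\lambda)-\lambda$ instead. Every step is exact once $\lambda$ exceeds the supremum on $K$ of the absolute values of the quantities being shifted. The weights and the decompositions of $u$ can be chosen, one input at a time, by fixed linear maps. Each layer therefore increases the bound on the parameters only polynomially. ∎

For our activation functions, admissibility is exactly the condition for density. If $U_k^L\ne\mathbb V^*$, the induction in (a) shows that the $k$th output is constant along a fixed direction. If $L$ is admissible, the inner neurons of (2) can pass on a full set of coordinates, and the classical theorem [3] applies to the outer ones.

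Let $r\ge1$ be an integer. Let $\mathcal F^r$ be the set of $C^r$ maps $\mathbb V^N\to\mathbb V$ whose components have all partial derivatives of order at most $r$ bounded by $1$. The worst-case error is
$$E(M)=\sup_{f\in\mathcal F^r}\ \inf_{\mathcal N\in\mathcal H_{L,M}}\ \max_{\boldsymbol x\in K}|f(\boldsymbol x)-\mathcal N(\boldsymbol x)|.$$
The parameters may be arbitrarily large and may depend discontinuously on $f$.

**Theorem 1.** *Let $\psi$ be of rational type and let $L$ be admissible. Put $d=nN$ and $D=\rho_LN$. The following bounds hold for all $M\ge2$.*

(a) *If $\rho_L<n$, then $E(M)\ge c_\varepsilon M^{-r/(d-D)-\varepsilon}$ for every $\varepsilon>0$. If, in addition, the structure constants are algebraic, then*
$$E(M)\ge c\,(M\log M)^{-r/(d-D)}.$$
*Both bounds also hold for $\mathtt{ReLU}$.*

(b) *If $\rho_L<n/2$, then $E(M)\le C\,(M\log M)^{-r/(d-D)}$.*

(c) *If $\rho_L\ge n/2$, then $E(M)\le CM^{-2r/d}$.*

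(d) *If $\psi$ is itself a rational function, then $E(M)\ge c\,(M^2\log M)^{-r/d}$.*

*In particular, $E(M)=O(M^{-2r/d})$ if and only if $\rho_L\ge n/2$.*

*Proof.* **Part (a).** Fix an index $k$ attaining the minimum in Definition 1. For $j\to k$, let $P_j$ be a $D\times d$ matrix whose rows span $W_j^{L-1}$. Each $U_j^{L-1}$ is spanned by rows of the matrices $\boldsymbol B_i$, so $P_j$ can be taken algebraic when the structure constants are.

Take $X$ from Lemma 1, with $\varepsilon$ so small that $D(1+\varepsilon)<d$, and with $\varepsilon=0$ in the algebraic case. Let $\delta=cT^{-1-\varepsilon}\le1$ be its separation bound. Sums of disjoint smooth bumps of radius $\delta/2$ give functions in $\mathcal F^r$ whose $k$th components take any prescribed values $\pm c_1\delta^r$ on $X$. Hence, if $E(M)<c_1\delta^r$, the functions (1) realize all $2^{|X|}$ strict sign patterns on $X$.

On $X$, a function (1) is determined by the $\alpha_i$ and the values of the $g_{ij}$. The number of these variables is
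$$\nu=M+M\sum_{j\to k}|P_jX|\le CMT^{D(1+\varepsilon)}.$$
Suppose that $|X|\ge\nu$. We count sign patterns with Theorem A.1.

- If $\psi(t)=Q(t)$, clear the denominators, which can be taken positive. The sign of (1) at each point of $X$ is then the sign of a polynomial of degree $O(M)$ in the $\nu$ variables.
- If $\psi(t)=Q(e^t)$, the same holds with the values of $\exp g_{ij}$ as variables.
- For $\mathtt{ReLU}$, first fix the signs of the $M|X|$ arguments of $\psi$, which are linear in the variables. For each such choice, the $|X|$ outputs are quadratic polynomials.

In every case we obtain
$$2^{|X|}\le\big(CM|X|/\nu\big)^{2\nu}.$$
Thus $y=|X|/\nu$ satisfies $y\le2\log_2(CM)+2\log_2y$, which gives $|X|\le C\nu\log M$. This last inequality is also true when $|X|<\nu$. Consequently,
$$T^{d-D(1+\varepsilon)}\le CM\log M.$$
This fails when $T$ is a large constant multiple of $(M\log M)^{1/(d-D(1+\varepsilon))}$. For that $T$ we must have $E(M)\ge c_1\delta^r$. Since $\varepsilon$ is arbitrarily small, and zero in the algebraic case, (a) follows.

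**Part (d).** Repeat the argument on a regular grid of spacing $1/T$, using the $O(M^2)$ real parameters of the network as variables. At a fixed input, each output component is a rational function of the parameters with a positive denominator. Its degree is $O(M^L)$, because passing to a common denominator multiplies the degree by $O(M)$ in each layer. If all sign patterns occur, Theorem A.1 gives $T^d\le CM^2\log M$, and (d) follows.

**Gates.** For the upper bounds, fix $k$ and let $f$ be the $k$th component of the target. By Lemma 3(b), it suffices to approximate $f$ by networks (2). We may assume that $M$ is large, since $E(M)\le\sqrt n$.

The spaces $W_j^{L-1}$ with $j\to k$ span $(\mathbb R^d)^*$, and one of them has dimension at least $D$. We can therefore choose affine coordinates $t_1,\dots,t_d$ that map $K$ into $[0,1]^d$ and have two properties. The linear part of each $t_i$ lies in one of these spaces, and those of $t_1,\dots,t_D$ lie in the same one. An inner neuron of (2) may then use any affine function of $(t_1,\dots,t_D)$, or of a single $t_i$.

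Given an integer $R$ and a box $\Gamma=\prod_{i\le D}\{0,\dots,R_i-1\}$, let $\mathcal A$ be spanned by the monomials $t^\gamma$ with $\gamma\in\Gamma$ and by the powers $t_i^a$ with $i\le d$ and $a<R$. Put
$$\kappa(y)=\psi^{(d)}(b_0+y)/\psi^{(d)}(b_0).$$
This function is bounded and Lipschitz, with $\kappa(0)=1$ and $|\kappa(y)|\le C/|y|$. A *gate* is a function $a_1\cdots a_d\,\kappa(a_0)$ with $a_0,\dots,a_d\in\mathcal A$.

Any linear combination of $G$ gates is a uniform limit of networks (2) of width
$$\max\{|\Gamma|+dR,\ 2^dG\}.\tag{4}$$
Indeed, the finite differences
$$t^\gamma=\lim_{h\to0}\frac1{h^{|\gamma|}\psi^{(|\gamma|)}(b_0)}\sum_{\beta\le\gamma}(-1)^{|\gamma-\beta|}\binom\gamma\beta\psi(b_0+h\,\beta\cdot t)$$
and their univariate versions approximate all of $\mathcal A$ from one common layer of $|\Gamma|+dR$ neurons. Each gate then needs $2^d$ outer neurons, because
$$a_1\cdots a_d\,\psi^{(d)}(b_0+a_0)=\lim_{h\to0}h^{-d}\sum_{\omega\in\{0,1\}^d}(-1)^{d-|\omega|}\psi\Big(b_0+a_0+h\sum_i\omega_ia_i\Big).$$

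**Part (c).** Let $q\geq1$ be an integer. By Theorem A.2, $f$ is within $Cq^{-2r}$ of a polynomial of degree less than $R=q^2$ in each variable.

Give $\Gamma$ side $q^2$ in the first $\lfloor d/2\rfloor$ variables and, if $d$ is odd, side $q$ in the next one. Give it side $1$ in any others. This is possible because $D\ge\lceil d/2\rceil$. Then $|\Gamma|=q^d$, and $q^d$ translates of $\Gamma$ tile $\{0,\dots,q^2-1\}^d$.

The polynomial is therefore a sum of $q^d$ terms $a_1t_2^{\gamma_2}\cdots t_d^{\gamma_d}$ with $a_1\in\mathcal A$ and $\gamma_i<R$. Each term is a gate with $a_0=0$. The width (4) is $O(q^d)$, which proves (c).

**Part (b).** Let $T=2^J$ with $J\geq1$. We shall obtain the error $O(T^{-r})$ with width $O(T^{d-D}/J)$. Taking the largest $J$ permitted by $M$ then proves (b).

*Step 1: reduction to binary arrays.* Put $s=2D(2r+2d+1)$. Expand $f$ as in Theorem A.3, using $C^s$ functions $\phi_0,\phi_1$ supported in $[-q,q]$ for an integer $q$. At each point, only $O(1)$ terms of each level are nonzero.

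Discard the levels $j>J$. At each level $j\le J$, write the coefficients as $C2^{-jr}$ times numbers in $(-1,1)$, and keep $(r+1)(J-j)+1$ binary digits of these numbers. The total error is at most
$$CT^{-r}+C\sum_{j\le J}T^{-r}2^{-(J-j)}=O(T^{-r}).$$

Group the terms by digit position, sign, type $\tau$, and the residue of the translation index modulo $4q$. On $[0,1]^d$, level $j$ becomes a combination, with bounded coefficients, of $O(J-j+1)$ functions
$$\sum_{m\in I_1\times\dots\times I_d}F(m)\prod_{i=1}^d\phi_{\tau_i}(2^jt_i-m_i).\tag{5}$$
Here $F$ takes values in $\{0,1\}$, and each $I_i$ consists of $O(2^j)$ integers with gaps at least $4q$.

*Step 2: reduction to equality tests.* For each fixed choice of $m_{D+2},\dots,m_d$, apply Lemma 2 with $A=I_1\times\dots\times I_D$ and $B=I_{D+1}$. This splits (5) into $O(2^{j(d-D)}/(j+1))$ *pieces*. In a piece, $m_{D+2},\dots,m_d$ are fixed and $F(m)$ is replaced by $\mathbf 1[g(m_1,\dots,m_D)=h(m_{D+1})]$. The total number of pieces is
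$$G\le C\sum_{j\le J}(J-j+1)\frac{2^{j(d-D)}}{j+1}\le C\,\frac{T^{d-D}}{J}.$$
As $G=O(T^d)$, it suffices to approximate each piece by one gate with error $O(T^{-r-d})$.

*Step 3: one gate for each piece.* Fix a smooth function $\chi$ equal to $1$ on $[-q,q]$ and to $0$ outside $[-2q,2q]$. Set
$$a_i=\sum_{b\in I_i}\phi_{\tau_i}(2^jt_i-b)\quad(1\le i\le D+1),\qquad a_i=\phi_{\tau_i}(2^jt_i-m_i)\quad(i>D+1),$$
$$a_0=T^{r+d}\sum_{\mu\in A}g(\mu)\prod_{i\le D}\chi(2^jt_i-\mu_i)\;-\;T^{r+d}\sum_{b\in B}h(b)\,\chi(2^jt_{D+1}-b).$$

Where $a_1\cdots a_d=0$, the piece vanishes. Elsewhere, exactly one of its wavelet products, with index $m$ say, is nonzero, and it equals $a_1\cdots a_d$. At such a point,
$$a_0=T^{r+d}\big(g(m_1,\dots,m_D)-h(m_{D+1})\big).$$
Since $g$ and $h$ are integer-valued, $\kappa(a_0)$ equals $1$ when the test succeeds and is $O(T^{-r-d})$ otherwise. So $a_1\cdots a_d\,\kappa(a_0)$ approximates the piece to the required accuracy.

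It remains to replace the $a_i$ by elements of $\mathcal A$. Take $R=\lceil T^{1+1/(2D)}\rceil$ and let all sides of $\Gamma$ equal $R$. The functions $a_1,\dots,a_d$ and the two summands of $a_0$ have $C^s$ norm $O(T^{r+d+1+s})$. Each depends either on one coordinate or on $t_1,\dots,t_D$. Theorem A.2 approximates them from $\mathcal A$ with error
$$O\big(T^{r+d+1+s}R^{-s}\big)=O(T^{-r-d}).$$
The factors $a_1,\dots,a_d$ are uniformly bounded, and $\kappa$ is bounded and Lipschitz. The product therefore changes by only $O(T^{-r-d})$.

Finally, $|\Gamma|+dR=O(T^{D+1/2})$, while $\rho_L<n/2$ gives $d-D\ge D+1$. Hence the width (4) is $O(T^{d-D}/J)$. ∎

The finite differences in this proof follow Mhaskar [8]. Counting sign patterns, with an exponential substitution for the logistic function, follows [9, 18]. Here the count is applied to the values of the inner functions, which is why neither the weights nor the widths of the earlier layers enter it.

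An exponent of the form $r/(d-D)$ also occurs in [13], for sums of functions of $D$ linear forms each. That lower bound does not cover (1), where a single term can depend on all $d$ coordinates.

Theorem 1 keeps $N$ fixed. When $N$ grows, even an effective rank of $n-1$ has an exponential cost.

**Theorem 2.** *Let $\psi=\mathtt{ReLU}$ and let $L$ be admissible. The constants below depend only on $\mathbb V$, $\mathcal E$, and $L$.*

(a) *If $\rho_L=n$, every real network $\mathbb R^{nN}\to\mathbb R^n$ with two hidden layers and size $S$ agrees on $K$ with a V-MLP with $L$ hidden layers and size at most $S^C$.*

(b) *If $\rho_L<n$, then for every $N$ there is a real network with two hidden layers and size $O(N)$ such that every V-MLP with $L$ hidden layers that approximates it within $1/2$ on $K$ has size at least $e^{cN}$.*

*Proof.* If $\rho_L=n$, the functionals $u_p$ in (2) are unrestricted for every $k$. So (a) follows from Lemma 3(b).

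For (b), choose $k$ such that $U_j^{L-1}\ne\mathbb V^*$ whenever $j\to k$, and relabel these indices $j$ as $1,\dots,p$. For each of them, choose $v_j\ne0$ annihilated by $U_j^{L-1}$. Choose $u\in\mathbb V^*$ that vanishes on none of the $v_j$. After rescaling the $v_j$ and $u$, we may assume that $u(v_j)=1$ and $\sum_j|v_j|\le1$.

A binary $N\times p$ matrix $y$ defines a point $\boldsymbol x(y)\in K$ by $x_i=\sum_jy_{ij}v_j$. At these points, a function that factors through $W_j^{L-1}$ does not depend on column $j$ of $y$.

Our target is $f\boldsymbol e_k$, where
$$f(\boldsymbol x)=\zeta\Big(\sum_{i=1}^N\mathtt{ReLU}\big(u(x_i)-p+1\big)\Big),$$
$$\zeta(t)=1-2\,\mathtt{ReLU}(t)+4\sum_{m=1}^{N-1}(-1)^{m-1}\mathtt{ReLU}(t-m).$$
This is a real network with two hidden layers and size $O(N)$. Since $\zeta(m)=(-1)^m$ for $m=0,\dots,N$,
$$H(y):=f(\boldsymbol x(y))=(-1)^{\sum_i\prod_jy_{ij}}.$$

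Apply Theorem A.4 to $H$, with the columns of a uniformly random $y$ as variables. For each row $i$,
$$\sum_{\omega\in\{0,1\}^p}\prod_jy_{ij}^{\omega_j}=\prod_j\big(y_{ij}^0+y_{ij}^1\big),$$
where the superscripts label the two independent copies. This number is odd with probability $2^{-p}$, and the rows are independent. Therefore
$$\Big|\mathbb E\Big[H\prod_j\varphi_j\Big]\Big|\le(1-2^{1-p})^{N/2^p}\le e^{-2N/4^n}\tag{6}$$
whenever $|\varphi_j|\le1$ and $\varphi_j$ does not depend on column $j$.

Let $F$ be the $k$th component of a V-MLP of size $S$, written as in (1). On $K$, all the arguments of $\psi$ lie in $[-Z,Z]$ with $Z=S^C$. On this interval, $\mathtt{ReLU}$ agrees with the $4Z$-periodic function that is zero on $[-2Z,0]$ and is a tent of height $Z$ on $[0,2Z]$. The centered tent has nonnegative Fourier coefficients, so
$$\mathtt{ReLU}(t)=\sum_{m\in\mathbb Z}c_me^{\mathrm i\pi mt/(2Z)}\quad(|t|\le Z),\qquad\sum_m|c_m|=Z.$$
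After substituting $t=\sum_jg_{ij}$, each exponential is a product of the kind allowed in (6). If $|F-f|\le1/2$ on $K$, it follows that
$$\tfrac12\le\mathbb E\big[H(y)F(\boldsymbol x(y))\big]\le S^2Z\,e^{-2N/4^n}.$$
Since $S\ge2$, this gives $S\ge e^{cN}$. ∎

The function $H$ is the generalized inner product, and (6) is the estimate of Babai, Nisan, and Szegedy [19] for parties who each miss one part of the input. Håstad and Goldmann applied it to threshold circuits with small bottom fan-in [20]. In our setting the fan-in is unrestricted, and the kernels of the bilinear forms supply the parties.

**Remark 2.** Suppose that the output weights are allowed to lie in $\mathbb V$. Each output component still has the form (1), now with $nM$ terms and with $j$ ranging over all indices. The proofs of Theorems 1(a) and 2(b) use nothing else. They therefore remain valid, whether or not $L$ is admissible, with $\rho_L$ replaced by any integer $\bar\rho$ satisfying
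$$\max\{1,\ \max_j\dim U_j^{L-1}\}\le\bar\rho<n.$$
The upper bounds also remain valid for hypercomplex algebras, since real output weights are then a special case.

## 4. Examples

### 4.1 Degenerate Algebras with Full Effective Rank

The degenerate algebras $\mathbb B$ and $\mathbb G$ of [1, Tables 1 and 2] each have an invertible matrix $\boldsymbol B_0$, and none of their matrices has a zero column. Thus $\rho_2=n$. Although single-layer networks on them stagnate in the experiments of [1], networks with two hidden layers satisfy both Theorem 1(c) and Theorem 2(a).

### 4.2 Algebras That No Change of Basis Repairs

Let $\mathbb D_n$ be spanned by $1,\boldsymbol i_1,\dots,\boldsymbol i_{n-1}$, with all products $\boldsymbol i_a\boldsymbol i_b$ equal to zero. This algebra is commutative and associative, and $\mathbb D_2$ is the algebra of dual numbers. Writing $\operatorname{Re}x$ for the coefficient of $1$, we have
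$$wx=(\operatorname{Re}w)\,x+(\operatorname{Re}x)(w-\operatorname{Re}w).$$
So $U_k^1\subset\operatorname{span}\{\pi_k,\operatorname{Re}\}$ in every basis, and every $\boldsymbol B_k$ has rank at most $2$.

Remark 2 applies with $L=2$ and $\bar\rho=2$. In every basis, and with real or hypercomplex output weights, networks with two hidden layers suffer two losses:

- For $n\ge3$, they need exponential size to approximate some real ReLU networks of the same depth and linear size.
- For $n\ge5$, they cannot attain the rate $M^{-2r/(nN)}$.

The basis $\{1,1+\boldsymbol i_1,\dots,1+\boldsymbol i_{n-1}\}$ consists of invertible elements, so no $\boldsymbol B_k$ has a zero column. In this basis the networks are universal, and $\rho_2=2$. For $n\ge5$ and the logistic function, Theorem 1 gives
$$c\,(M\log M)^{-r/((n-2)N)}\le E(M)\le C\,(M\log M)^{-r/((n-2)N)},$$
and no other basis has a better exponent.

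### 4.3 Hypercomplex Algebras with Losses at Any Depth

Fix $L\ge2$ and $b\ge2$, and put $n=b^L$. For $0\le k<n$, let
$$\mathcal J_k=\{0,k\}\cup\{(bk+a)\bmod n:0\le a<b\}.$$
Define a commutative algebra with identity $\boldsymbol e_0$ as follows. For distinct $i,j\ge1$, let $\boldsymbol e_i\boldsymbol e_j=0$. For $j\ge1$, let $\boldsymbol e_j^2$ be the sum of the $\boldsymbol e_k$ with $k\ne j$ and $j\in\mathcal J_k$. In coordinates,
$$\mathcal B_0(w,x)=\sum_{j\in\mathcal J_0}w_jx_j,\qquad \mathcal B_k(w,x)=w_0x_k+w_kx_0+\sum_{j\in\mathcal J_k\setminus\{0,k\}}w_jx_j\quad(k\ge1).$$
Thus $j\to k$ exactly when $j\in\mathcal J_k$, and $U_k^1$ is spanned by the corresponding $\pi_j$.

Any index can be reached from any other in $L$ steps of the form $k\mapsto(bk+a)\bmod n$, so $L$ is admissible. On the other hand,
$$\frac{\rho_L}{n}\le\frac{(b+2)^{L-1}}{b^L}\longrightarrow0\qquad(b\to\infty).$$
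For large $b$, networks with $L$ hidden layers are therefore universal, but their exponent in Theorem 1 is arbitrarily close to $r/d$. Real logistic networks reach that exponent with a single hidden layer.

Moreover, $\rho_{L+1}=n$ whenever $L$ is admissible. On these algebras, Theorem 2 thus gives an exponential separation between $L$ and $L+1$ hidden layers, although both depths are universal.

## 5. Concluding Remarks

The hypothesis of [1] can be weakened substantially for multilayer networks, and the effective rank says exactly how far. The rate $M^{-2r/d}$ survives down to $\rho_L=n/2$, whereas polynomial simulation of real networks requires $\rho_L=n$. Both losses occur only at the first admissible depth, and one more hidden layer removes them. A change of basis need not.

Several questions remain. For transcendental structure constants, Theorem 1(a) and (b) determine the exponent but leave a factor $M^{\varepsilon}$. For $\rho_L>n/2$, we proved the exponent $2r/d$ optimal for rational activation functions, but not for the logistic function. For $\mathtt{ReLU}$, we proved the lower bounds on the rate without matching upper bounds. Finally, size in Theorem 2(b) includes the magnitudes of the weights, and we do not know whether the width alone must be exponential.

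## Appendix A. Some Theorems from the Literature

**Theorem A.1 (Warren [21], in the form given in [22]).** *If $m\ge\nu$ and $\Delta\geq1$, then $m$ real polynomials of degree at most $\Delta$ in $\nu$ variables realize at most $(8e\Delta m/\nu)^\nu$ sign vectors in $\{-1,0,1\}^m$.*

**Theorem A.2 (Jackson; see [23]).** *Let $g\in C^s([0,1]^m)$ and let $R\ge1$ be an integer. Some polynomial of degree less than $R$ in each variable approximates $g$ uniformly within $C_{s,m}R^{-s}\|g\|_{C^s}$.*

**Theorem A.3 (Wavelet expansions [24, 25]).** *For integers $s>r\ge1$, there are compactly supported $\phi_0,\phi_1\in C^s(\mathbb R)$ with the following property. Every $f\in C^r(\mathbb R^d)$ with bounded derivatives of orders $0,\dots,r$ has a uniformly convergent expansion*
$$f(t)=\sum_{j\ge0}\sum_{\tau\in\{0,1\}^d}\sum_{m\in\mathbb Z^d}c_{j,\tau,m}\prod_{i=1}^d\phi_{\tau_i}(2^jt_i-m_i),\qquad|c_{j,\tau,m}|\le C2^{-jr}\|f\|_{C^r}.$$

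**Theorem A.4 (The Cauchy–Schwarz argument of [19]).** *Let $y_1,\dots,y_p$ be independent random variables with finite ranges, and let $H$ be a real function of them. Let $\varphi_1,\dots,\varphi_p$ be complex functions of modulus at most $1$, with $\varphi_j$ not depending on $y_j$. Then*
$$\Big|\mathbb E\Big[H\prod_j\varphi_j\Big]\Big|^{2^p}\le\mathbb E\prod_{\omega\in\{0,1\}^p}H(y_1^{\omega_1},\dots,y_p^{\omega_p}),$$
*where $y_j^0$ and $y_j^1$ are independent copies of $y_j$.*

This inequality results from $p$ applications of the Cauchy–Schwarz inequality. The $j$th application duplicates $y_j$ and removes $\varphi_j$.
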